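# Decay rates of the cycle cover probability for polygonal graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_n(W)$ be the probability that a graph on $n$ nodes sampled from a graphon $W$ has a cycle cover. For step-graphons, two types of convergence rates are known, exponential and root $n$. We ask which rates of decay to zero appear when the boundary of the support may have any slope. We consider connected graphons that are bounded away from zero on a finite union of polygons and vanish elsewhere, and we take $n$ even if the graphon is bipartite. We prove that $P_n(W)$ is exponentially small, or bounded away from zero, or between $n^{-\gamma}$ and $O(n^{-1/2})$ for some $\gamma$, and we characterize each case. We also show that the rate $n^{-\alpha}$ is attained for every real $\alpha\ge 1/2$.

## 1 Introduction and Main Result

This paper is about how fast the probability $P_n(W)$ that $G_n\sim W$ has a node-wise disjoint cycle cover can tend to zero. For step-graphons, the limit of $P_n(W)$ was determined in [1, 2, 3], and $W$ is said to have the $H$-property if the limit is one. Gao, Hu and Chen [4] then showed that the convergence is exponential if the concentration vector is away from the boundary of the edge cone, and $O(n^{-1/2})$ otherwise. Directed step-graphons are treated in [5, 6], and the bounds in [6] are of the same two types.

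The support of a step-graphon is bounded by horizontal and vertical segments. This excludes networks in which two agents can link only if their attributes satisfy a linear inequality, for instance if one arrives before the other. We therefore ask: *do the two types of rates survive when the segments are tilted?*

For general graphons, almost spanning tilings are studied in [8], and the graphons whose samples are Hamiltonian with high probability are characterized in [7]. These results do not address the rate of decay to zero. The closest results that we know for tilted boundaries are the exact Hamiltonicity probabilities for two particular models, the random threshold graph [9] and its bipartite analogue [10].

Our answer, for connected graphons with polygonal support, is formulated in Theorem 1. Apart from a parity restriction in the bipartite case, it says the following:

1. If $P_n(W)$ is not exponentially small, then it is at least polynomially large. Rates such as $e^{-\sqrt n}$ do not occur.
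2. If $P_n(W)$ is not bounded away from zero, then it is $O(n^{-1/2})$. Rates such as $n^{-1/3}$ do not occur.
3. Every real exponent $\alpha\ge1/2$ occurs. The exponent can vary continuously with the concentration vector while the skeleton graph stays fixed.

*Notation.* We write $\lambda$ for Lebesgue measure on $[0,1]$. All sets are Borel. For $R\subseteq\mathbb R^2$, let $R_1,R_2$ be its coordinate projections. For a measure $\nu$ on $\mathbb R^2$, let $\nu_1,\nu_2$ be its marginals and $|\nu|$ its mass. Squares are open and axis-parallel. The positive constants $c,C$ depend only on $W$ and may change from line to line, and $a\asymp a'$ means $ca'\le a\le Ca'$.

### 1.1 Polygonal graphon and key objects

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. To sample $G_n\sim W$, give the nodes independent uniform coordinates $x_1,\dots,x_n\in[0,1]$, and join distinct nodes $i,j$ independently with probability $W(x_i,x_j)$.

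Cycles have length at least three. All results remain true if a single edge counts as a cycle, as in [1, 2, 3], because our upper bounds hold under both conventions.

**Definition 1 (Polygonal graphon).** A graphon $W$ is **polygonal** if there exist $\delta>0$ and a nonempty symmetric set $K\subseteq[0,1]^2$, which is a finite union of open triangles, such that $W\ge\delta$ a.e. on $K$ and $W=0$ a.e. outside $K$.

Every nonzero step-graphon is polygonal. We fix the triangles, and modify $W$ on a null set so that both requirements hold everywhere.

**Definition 2 (Partition and skeleton graph).** The **partition** $\sigma=\{0=\sigma_0<\dots<\sigma_q=1\}$ consists of $0$, $1$ and the coordinates of all vertices of the triangles. Let $J_i:=(\sigma_{i-1},\sigma_i)$. The lengths of the $J_i$ form the **concentration vector**. The **skeleton graph** $S$ has nodes $u_1,\dots,u_q$, and $(u_i,u_j)$ is an edge (possibly a self-loop) if $K$ meets the cell $J_i\times J_j$.

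Note that if a projection of a triangle meets $J_i$, then it contains $J_i$.

**Definition 3 (Tight set).** For $I\subseteq[0,1]$, let
$$N(I):=\{y\mid (x,y)\in K\text{ for some }x\in I\}.$$
The set $I$ is **tight** if $\lambda(N(I))=\lambda(I)$.

### 1.2 Main result

As in [4], we assume throughout that $S$ is connected. We use three conditions:

- $A$: $S$ has an odd cycle (a self-loop counts).
- $B'$: $\lambda(N(I))\ge\lambda(I)$ for all $I$.
- $D$: The measures of the non-null tight sets are bounded away from zero.

For a step-graphon, $B'$ says that the concentration vector lies in the edge cone, and $D$ always holds. If $A$ fails, then $G_n$ is bipartite and $P_n(W)=0$ for odd $n$. We call $n$ *admissible* if $A$ holds or $n$ is even.

**Theorem 1 (Main Theorem).** *Let $W$ be a polygonal graphon with connected skeleton graph. For all sufficiently large admissible $n$, the following hold:*

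1. *If $B'$ fails, then $P_n(W)\le e^{-cn}$.*
2. *If $B'$, $D$ and $A$ hold, then $P_n(W)\ge c$.*
3. *If $B'$ and $D$ hold, but not $A$, then $P_n(W)\asymp n^{-1/2}$.*
4. *If $B'$ holds, but not $D$, then $n^{-\gamma}\le P_n(W)\le Cn^{-1/2}$ for some $\gamma=\gamma(W)$.*

*Moreover, for every real $\alpha\ge1/2$ there is a $\{0,1\}$-valued graphon as in item 4, satisfying $A$, with $P_n(W)\asymp n^{-\alpha}$.*

**Remark 1.** The basic example has four blocks with lengths in the ratio $1:1:s:s$, and its exponent is
$$\alpha(s):=\frac12+\frac1\pi\arctan\sqrt s. \tag{1}$$
The arctangent term is the exponent found by Ben-Naim and Krapivsky [11] for two Brownian maxima to stay ordered. Randon-Furling [12] obtained it by comparing hitting times. We use the same idea, after a last-exit decomposition related to Pitman's theorem [13]. The reservoirs in our lower bound are inspired by the absorbing method [14].

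Section 2 contains the proof: preliminaries in Subsection 2.1, upper bounds in Subsection 2.2, lower bounds in Subsection 2.3, and the construction of the exponents in Subsection 2.4. Section 3 gives examples, one of which shows that the theorem fails for curved boundaries.

## 2 Proof of the Main Theorem

### 2.1 Preliminaries

#### 2.1.1 On Hall's condition

Orienting a cycle cover maps the nodes injectively to neighbors. This gives the first lemma.

**Lemma 1.** *If $G_n$ has a cycle cover, then every set of $k$ nodes has at least $k$ neighbors. In particular, $N(I)$ contains at least as many coordinates as $I$, for every $I$.*

We also need Strassen's theorem [15, Theorem 11].

**Lemma 2.** *Let $\nu_1,\nu_2$ be measures on $[0,1]$ of equal finite mass, and let $F\subseteq[0,1]^2$ be closed. Suppose that*
$$\nu_1(I)\le\nu_2\{y\mid(x,y)\in F\text{ for some }x\in I\}$$
*for all closed $I$. Then some measure on $F$ has marginals $\nu_1,\nu_2$.*

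#### 2.1.2 On points of small degree

Let $r(x):=\operatorname{dist}(x,\sigma)$ and $r_0:=\frac12\min_i\lambda(J_i)$. A *ray* is a component of $\{0<r<r_0\}$, and its *base* is its endpoint in $\sigma$. If $|x-\sigma_i|<r_0$ and $0<t\le1$, let $t\cdot x:=\sigma_i+t(x-\sigma_i)$.

The degree $d(x):=\lambda(N(\{x\}))$ is positive and uniformly continuous on each $J_i$. A ray is *thin* if $d$ tends to zero at its base. Over a thin ray, the vertical sections of a triangle have affine endpoints and shrink to a vertex $(\sigma_i,\sigma_j)$.

Let $\Theta$ be the set of points on thin rays with $r\le r_1$. If $r_1>0$ is small enough, then $r<r_0$ on $N(\Theta)$ and
$$N(t\cdot I)=t\cdot N(I)\qquad\text{for }I\subseteq\Theta,\ 0<t\le 1. \tag{2}$$
Fix such an $r_1$, and fix $d_0>0$ such that $d\ge d_0$ outside $\Theta\cup\sigma$.

**Lemma 3.** *Suppose that $B'$ holds.*

1. *If $D$ holds, then there is $c_0\in(0,1)$ such that $\lambda(I)\le(1-c_0)\lambda(N(I))$ whenever $\lambda(N(I))<d_0$.*
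2. *If $D$ fails, then there is a nonempty tight set $I\subseteq\Theta$ such that $I$ and $N(I)\setminus\sigma$ are disjoint, and each is a union of open initial segments of rays.*

*Proof.* For item 1, we may remove $\sigma$ from $I$, so that $I\subseteq\Theta$. Suppose that nonempty sets $I_k\subseteq\Theta$ satisfy $\lambda(I_k)/\lambda(N(I_k))\to1$. By (2), we may rescale them so that $\sup_{I_k}r=r_1$. Then $\lambda(N(I_k))\ge d_0$.

Pass to a subsequence along which $\lambda(I_k)\to a\ge d_0$ and the closures of the $I_k$ have a Hausdorff limit $F$. Then $\lambda(F)\ge a$. Since $K$ is open, each point of $N(F)$ lies in $N(I_k)$ for all large $k$, so $\lambda(N(F))\le a$ by Fatou's lemma. By $B'$, the set $F\setminus\sigma\subseteq\Theta$ is tight and non-null. By (2), so are all its dilates, which contradicts $D$.

For item 2, take a non-null tight set $I_0$ of measure less than $d_0$. After removing $\sigma$, it is still tight and lies in $\Theta$. If $U$ and $V$ are tight, then $B'$ gives
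$$\lambda(N(U\cup V))\le\lambda(N(U))+\lambda(N(V))-\lambda(N(U\cap V))\le\lambda(U\cup V).$$
Hence finite, and then countable, unions of tight sets are tight.

Let $I:=\bigcup_{0<t<1}t\cdot I_0$. The union over rational $t$ is tight. It is dense in $I$, so it has the same neighborhood as $I$. Thus $I$ is tight. By (2), both $I$ and $N(I)\setminus\sigma$ are unions of open initial segments.

It remains to prove disjointness. Define
$$\tau(x):=\inf\{t\mid x\in t\cdot I\}\ \text{ on }I,\qquad \tau'(y):=\inf\{t\mid y\in t\cdot N(I)\}\ \text{ on }N(I). \tag{3}$$
On each ray, these functions are proportional to $r$. By (2),
$$\tau'(y)\le\tau(x)\qquad\text{if }x\in I\text{ and }(x,y)\in K. \tag{4}$$

Lemma 2 and symmetrization give a symmetric measure $\pi$ on $\overline K$ with marginals $\lambda$. The set $t\cdot I$ is open and its neighborhood has finite boundary. So $x\in t\cdot I$ implies $y\in t\cdot N(I)$ for $\pi$-a.e. $(x,y)$. The two sets have equal measure, so the converse also holds a.e. Using all rational $t\le1$, we find that, a.e., $x\in I$ if and only if $y\in N(I)$, and then $\tau(x)=\tau'(y)$. The same holds with $x$ and $y$ exchanged.

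Suppose that the open set $I\cap N(I)$ is nonempty. Then some $(x,y)\in\overline K$ has both coordinates in this set, with $\tau(x)=\tau'(y)$ and $\tau(y)=\tau'(x)$. For $(x',y')\in K$ near $(x,y)$, applying (4) to $(x',y')$ and to $(y',x')$ gives
$$r(y')/r(y)=r(x')/r(x).$$
So a nonempty open subset of $K$ lies on a line, which is a contradiction. ∎

#### 2.1.3 On the connectivity of the support

Assume $B'$. If $A$ holds, let $L_1=L_2:=[0,1]\setminus\sigma$. Otherwise, let $L_1,L_2$ be the unions of the $J_i$ over the two sides of $S$; by $B'$, both have measure $1/2$. Let $\lambda_i$ be the uniform probability measure on $L_i$, and let $K_0$ be the union of the triangles that meet $L_1\times L_2$.

Any two cells met by a triangle are joined by a path in the triangle that crosses one grid line at a time. Hence $K_0\subseteq\overline{L_1\times L_2}$. By Lemma 2, there is a measure $\pi^0$ on $\overline{K_0}$ with marginals $\lambda_1,\lambda_2$.

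We call two sets or points $R,R'$ *compatible in* $\Omega$ if $(R_1\cup R_1')\times(R_2\cup R_2')\subseteq\Omega$. A *chain in* $\Omega$ is a finite sequence of points in which consecutive points are compatible in $\Omega$.

**Lemma 4.** *If $\Omega$ is an open triangle or $\Omega=K_0$, then any two points of $\Omega$ are joined by a chain in $\Omega$.*

*Proof.* In a triangle, take short steps along a segment. If two triangles of $K_0$ meet cells in a common row or column, then they contain points with a common coordinate, and such points are compatible. Finally, the cells met by $K_0$ are the edges of a connected bipartite graph on rows and columns. This graph is the bipartite double cover of $S$ if $A$ holds, and is $S$ otherwise. ∎

Let $\eta$ be the uniform probability measure on $K_0$. The next lemma shows that, under $D$, a small change of the marginals makes room for a prescribed measure.

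**Lemma 5.** *Suppose that $B'$ and $D$ hold. There is $c_1\in(0,1/2)$ with the following property. Let $0<\epsilon\le1/2$, and let $\kappa$ be a measure on $K_0$ with $\kappa_i\le c_1\lambda_i$ and $|\kappa|\le c_1\epsilon$. Then there is a measure $\pi$ on $\overline{K_0}$ such that $\pi+\kappa$ has marginals $(1-\epsilon)\lambda_i+\epsilon\eta_i$.*

*Proof.* We apply Lemma 2 to the measures $(1-\epsilon)\lambda_i+\epsilon\eta_i-\kappa_i$. For $I\subseteq L_1$, put
$$U:=L_1\setminus I,\qquad V:=N(I),\qquad \zeta:=\lambda_2(V)-\lambda_1(I)\ge0.$$
For $\nu\in\{\eta,\kappa\}$ we have $\nu_2(V)-\nu_1(I)=\nu(U\times V)$. So it suffices to show
$$(1-\epsilon)\zeta+\epsilon\,\eta(U\times V)\ge\kappa(U\times V). \tag{5}$$

If $\lambda(V)<d_0$, then $\zeta\ge c_0\lambda_2(V)$ by Lemma 3. If $\lambda(U)<d_0$, apply Lemma 3 to $L_2\setminus V$, whose neighborhood lies in $U\cup\sigma$, to get $\zeta\ge c_0\lambda_1(U)$. In both cases (5) holds when $c_1\le c_0/2$.

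It now suffices to show that $\eta(U\times V)$ is bounded away from zero when $\lambda(U),\lambda(V)\ge d_0$. If not, take a sequence along which it tends to zero and the indicators of $U$ and $V$ have weak-$*$ limits $f_1$ and $f_2$. Products of functions of separate variables converge weak-$*$ as well. Therefore
$$f_1(x)f_2(y)=0=(1-f_1(x))(1-f_2(y))\qquad\text{a.e. on }K_0.$$
So $(f_1(x),f_2(y))$ is $(0,1)$ or $(1,0)$, and it is a.e. constant on every open product set in $K_0$. By Lemma 4, it is a.e. constant on $K_0$. The projections of $K_0$ cover $L_1$ and $L_2$, so $f_1$ or $f_2$ vanishes a.e. But both have integral at least $d_0$. ∎

### 2.2 On the upper bounds

**Proposition 1.** *If $B'$ fails, then $P_n(W)\le e^{-cn}$. If $B'$ holds and one of $A$, $D$ fails, then $P_n(W)\le Cn^{-1/2}$.*

*Proof.* If $\lambda(N(I))<\lambda(I)$, use Lemma 1 and Hoeffding's inequality for the function $\mathbf 1_{N(I)}-\mathbf 1_I$. If $B'$ holds and $A$ fails, a cycle cover forces exactly $n/2$ coordinates into $L_1$, which has probability at most $Cn^{-1/2}$.

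Now suppose that $B'$ holds and $D$ fails. Take $I$ from Lemma 3, and $\tau,\tau'$ from (3). Give a node in $I$ the sign $-1$ and the time $\tau$. Give a node in $N(I)$ the sign $+1$ and the time $\tau'$.

The two sets are disjoint and have equal measure, and the time is uniform on each. So, given the number $m$ of these nodes, their signs in order of time are independent and fair. Lemma 1, applied to all the sets $t\cdot I$, forces all partial sums to be nonnegative. This has probability
$$2^{-m}\binom m{\lfloor m/2\rfloor}\asymp(m+1)^{-1/2}. \tag{6}$$
Finally, $m\ge\lambda(I)n$ except with exponentially small probability. ∎

### 2.3 On the lower bounds

**Proposition 2.** *The lower bounds in items 2, 3 and 4 of Theorem 1 hold.*

The difficulty is that $\pi^0$ may be forced to lie on the boundary of $K$, which leaves no room for fluctuations of the sample. We cut $K$ into patches at dyadic distances from the vertices. Within a patch, all but roughly a square-root number of nodes can be matched. The remaining nodes are absorbed by small reservoirs, which we plant by a change of measure. We assume $B'$ throughout this subsection.

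**Lemma 6.** *There is an integer $b$ and, for each $k\ge0$, a list of at most $b$ subsets of $\overline{K_0}$, called pieces of level $k$. Each piece is a patch or a reservoir, and the following hold:*

1. *Each piece of level $k$ lies within distance $C2^{-k}$ of a vertex. The patches cover $\overline{K_0}$, except possibly for vertices.*
2. *A reservoir of level $k$ is a square in $K_0$ of side at least $c2^{-k}$. The reservoirs form a rooted tree. Each non-root reservoir is compatible in $K_0$ with its parent, whose level is no larger.*
3. *A patch has the form $Q\cap\overline H$, for a square $Q$ and an open half-plane $H$ with $\emptyset\ne Q\cap H\subseteq K_0$. There are reservoirs $R',R''$ of the same level such that*
$$(Q\cap H)_1\times R_2'\subseteq K_0,\qquad R_1''\times(Q\cap H)_2\subseteq K_0.$$

*Proof.* Fix a triangle $T$ of $K_0$ and a vertex $v$ of $T$. Let $\Phi$ be the homothety with center $v$ and ratio $1/2$. It acts coordinatewise and maps $T$ into itself.

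Let $F\subseteq\overline T$ be the compact set where the barycentric coordinate of $v$ lies in $[1/3,2/3]$. It contains no vertex of $T$. The sets $\Phi^k(F)$, over $k\ge0$ and the three choices of $v$, cover $\overline T$ except for its vertices.

Let $z\in F$. The vertical section of $\overline T$ through $z$ is a nondegenerate segment; let $y'$ be the height of its midpoint. For a small square $Q$ around $z$, we have $Q\cap T=Q\cap H$ for some open half-plane $H$. The endpoints of the sections vary continuously, so we may also arrange that $(Q\cap T)_1\times\{y\}\subseteq T$ for all $y$ near $y'$. Mark a point of $T$ at height $y'$, and do the same with the two coordinates exchanged.

Cover $F$ by finitely many such squares, and keep only their marked points. Also mark some $o\in T$, the point $\Phi(o)$, and the points of chains in $T$ that join all these marked points. Having done this for all pairs $(T,v)$, mark further chains in $K_0$ that join the points of different pairs.

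The patches of level $0$ are the chosen sets $Q\cap\overline T$. The reservoirs of level $0$ are equal squares centered at the marked points, small enough to preserve all the above inclusions and compatibilities. For $k\ge1$, the pieces of level $k$ are the images under $\Phi^k$ of the level-$0$ pieces belonging to $(T,v)$, over all pairs $(T,v)$. Items 1 and 3 follow.

For item 2, take a spanning tree of the compatibility graph at level $0$. For each $(T,v)$ and $k\ge1$, take a spanning tree of its level-$k$ reservoirs, rooted at the one centered at $\Phi^k(o)$. Attach this root to the reservoir of level $k-1$ with the same center, which contains it. ∎

We will choose a large constant $g$, then a large constant $M$, and then let $m\to\infty$. The constants $c,C$ do not depend on $g$ or $M$, while those implicit in $O(\cdot)$ may.

Let $\ell$ be the largest integer with $m2^{-\ell}\ge M$. From now on, we use only pieces of level $k\le\ell$. Define
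$$\Delta_k:=g_k\sqrt{m2^{-k}},\qquad g_k:=\begin{cases}g\,2^{\min(k,\ell-k)/4}&\text{if }D\text{ holds},\\ g&\text{otherwise.}\end{cases}$$
In both cases $\Delta_{k+1}\le2^{-1/4}\Delta_k$, so
$$\sum_{j=k}^{\ell}\Delta_j\le7\Delta_k,\qquad\Delta_k\ge2^{(\ell-k)/4}\sqrt M. \tag{7}$$

**Lemma 7.** *If $M$ is large in terms of $g$, and $m$ is large, then there are measures $\Pi_Z$ on the pieces $Z$ with the following properties:*

1. *Their sum is a probability measure, with marginals $\mu_i\le4\lambda_i$.*
2. *Every reservoir $R$ of level $k$ has $m|\Pi_R|\ge300b\Delta_k$.*
3. *The quantity $\chi_i:=\int(d\mu_i/d\lambda_i-1)^2\,d\lambda_i$ is $O(1/m)$ if $D$ holds, and $O(m^{-1}\log m)$ otherwise.*

*Proof.* Let $\kappa$ spread the mass $300b\Delta_k/m$ uniformly over each reservoir of level $k$. By (7), $|\kappa|=O(m^{-1/2})$. Level $k$ contributes at most $Cg_k(2^k/m)^{1/2}$ to the density of $\kappa_i$, and only where $r\le C2^{-k}$. Summing over $k$ gives $\kappa_i\le CgM^{-1/2}\lambda_i$.

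If $D$ holds, take $\pi$ from Lemma 5 with $\epsilon=|\kappa|/c_1$. The marginal densities of $\pi+\kappa$ with respect to $\lambda_i$ are then $1+O(m^{-1/2})$.

Otherwise, take $\pi:=(1-|\kappa|)\pi^0$. The marginal densities of $\pi+\kappa$ then differ from $1$ by at most
$$|\kappa|+Cg\,m^{-1/2}\min(r^{-1/2},2^{\ell/2}).$$
The square of this function has integral $O(m^{-1}\log m)$.

In both cases the densities are at most $2$. Divide $\pi$ among the patches, and discard the part not covered by levels $k\le\ell$. By Lemma 6, discarding changes the densities only on a set of measure $O(1/m)$. Keep $\kappa$ on the reservoirs, and normalize the total by a factor $1+O(1/m)$, which is at least $1$. ∎

By item 1, a piece of level $k$ satisfies
$$|\Pi_Z|\le C2^{-k}. \tag{8}$$

A *left sample* consists of $m$ independent labeled points, each drawn as follows. Choose the label $Z$ with probability $|\Pi_Z|$, choose a point according to $\Pi_Z/|\Pi_Z|$, and keep its first coordinate. A *right sample* keeps the second coordinate instead.

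Let $e_Z$ be the supremum, over intervals $J$, of the absolute deviation from its mean of the number of points in $J$ with label $Z$. The sample is *regular* if $e_Z\le\Delta_k$ for every $k$ and every piece $Z$ of level $k$.

**Lemma 8.** *If $g$ is large, then a left or right sample is regular with probability at least $1/2$ if $D$ holds, and at least $m^{-C}$ otherwise.*

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality [16] states that the empirical distribution function of $j$ i.i.d. points has uniform error greater than $t$ with probability at most $2e^{-2jt^2}$. So the largest deviation of an interval count has second moment at most $4j$.

Let $n_Z$ be the number of points with label $Z$. Conditioning on $n_Z$ gives $\mathbf E\,e_Z^2\le10m|\Pi_Z|$. If $D$ holds, then (8) and Chebyshev's inequality bound the probability of irregularity by $C\sum_kg_k^{-2}\le Cg^{-2}$.

Suppose that $D$ fails. By (8), the heaviest piece $Z^*$ has mass at least $c$ and level at most $C$. The vector $(n_Z)$ has the law of independent Poisson variables with means $m|\Pi_Z|$, conditioned on having sum $m$.

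Consider these variables before conditioning. With probability at least $(3/4)^{b(\ell+1)}$, all those with $Z\ne Z^*$ are within two standard deviations of their means. Given such values, the sum equals $m$ if the variable of $Z^*$ takes one particular value within $C\sqrt m$ of its mean. By Stirling's formula, this has probability at least $cm^{-1/2}$. Conditioning on the sum only increases the probability of the combined event. Hence, with probability at least $m^{-C}$,
$$\big|n_Z-m|\Pi_Z|\big|\le C\sqrt{m2^{-k}}\qquad\text{for every $k$ and every piece $Z$ of level }k.$$

Given the counts, the pieces are independent. Each has conditional deviation at most $3\sqrt{n_Z}$ on all intervals with probability at least $1/2$. There are at most $C\log m$ pieces, so all these events occur together with probability at least $m^{-C}$. They imply $e_Z\le C\sqrt{m2^{-k}}$, and it suffices to take $g\ge C$. ∎

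**Lemma 9.** *Take independent left and right samples, and join left points to right points independently according to $W$. If $M$ is large, then for almost every pair of regular samples, a perfect matching exists with conditional probability at least $1/2$.*

*Proof.* A point is *free* if it is not yet matched. To match a point *greedily*, we expose its edges to a specified set of free points and use one of them. Edges between two points that remain free are never exposed in this way.

*Step 1: patches.* Consider a patch $Z=Q\cap\overline H$ of level $k$. Write $\Delta=\Delta_k$ and $H=\{\varphi(x)<\psi(y)\}$, with $\varphi,\psi$ affine. List its left points $x_1,\dots,x_u$ by increasing $\varphi$, and its right points $y_1,\dots,y_w$ by increasing $\psi$. Then $|u-w|\le2\Delta$. We claim that, almost surely,
$$(x_i,y_j)\in K_0\qquad\text{whenever }j>i+2\Delta. \tag{9}$$

If $\varphi$ or $\psi$ is constant, then all pairs lie in $Q\cap H$, because the marginals have no atoms. Otherwise there are no ties. Since $\varphi(x)\le\psi(y)$ on $Z$, we have $\Pi_Z(\psi\le t)\le\Pi_Z(\varphi\le t)$. Taking $t=\varphi(x_i)$ and using regularity, at most $i+2\Delta$ right points have $\psi\le\varphi(x_i)$. This proves (9).

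Match $x_i$ greedily into $\{y_j\mid j>i+2\Delta\}$, for $i=\lfloor w-3\Delta\rfloor,\dots,1$ in decreasing order. Each time, at least $\Delta$ of these points are free. At most $6\Delta$ points of the patch remain free on each side.

*Step 2: absorption.* Match the remaining left points of each patch greedily to right points labeled $R'$. Match its remaining right points greedily to left points labeled $R''$. By item 3 of Lemma 6, all these pairs lie in $K_0$ almost surely.

The *imbalance* of a reservoir is its number of free left points minus its number of free right points. After this step, the absolute imbalances at level $k$ sum to at most $2b\Delta_k+12b\Delta_k=14b\Delta_k$.

*Step 3: balancing.* Treat the non-root reservoirs from the leaves upward. Match the surplus points of each greedily to the opposite side of its parent. This adds its imbalance to that of the parent. At the end the root is balanced too, since both samples have $m$ points.

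By (7), a reservoir of level $k$ loses at most $98b\Delta_k$ points on either side to its children, and at most $98b\Delta_k$ to its parent. It lost at most $6b\Delta_k$ in Step 2. It started with at least $(300b-1)\Delta_k$, so it always has at least $\Delta_k$ free points on each side.

*Step 4: completion.* In each reservoir, look for a perfect matching of the free points. If there are $j$ on each side, then by Hall's theorem this fails with probability at most
$$\sum_{i=1}^j\binom ji\binom j{i-1}(1-\delta)^{i(j-i+1)}\le Ce^{-cj}.$$

A greedy step for a point of level $k$ fails with conditional probability at most $(1-\delta)^{\Delta_k}$. By (8) and regularity, there are at most $C\Delta_k^2$ such points. So the total failure probability is at most $C\sum_k\Delta_k^2e^{-c\Delta_k}$. By (7), this is less than $1/2$ for large $M$. ∎

*Proof of Proposition 2.* Take two left and two right samples, all independent, and let $\mathbf Q$ be the law of the resulting coordinates and $W$-random graph on $4m$ nodes. Suppose that each left sample is perfectly matched to each right sample. Then the four matchings form a cycle cover.

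Let $\mathcal E$ be the event that a cycle cover exists. The four bipartite graphs are independent given the samples. By Lemmas 8 and 9, $\mathbf Q(\mathcal E)\ge2^{-8}$ if $D$ holds, and $\mathbf Q(\mathcal E)\ge m^{-C}$ otherwise.

Let $\mathbf P_0$ be the corresponding law with $\lambda_i$ in place of $\mu_i$. The Cauchy–Schwarz inequality gives
$$\mathbf Q(\mathcal E)^2\le\mathbf P_0(\mathcal E)\,(1+\chi_1)^{2m}(1+\chi_2)^{2m}.$$
With $g$ and $M$ now fixed, Lemma 7 shows that $\mathbf P_0(\mathcal E)\ge c$ if $D$ holds, and $\mathbf P_0(\mathcal E)\ge m^{-C}$ otherwise.

If $A$ holds, then $P_{4m}(W)=\mathbf P_0(\mathcal E)$. If not, then $P_{4m}(W)=2^{-4m}\binom{4m}{2m}\mathbf P_0(\mathcal E)$. This proves the bounds when $4$ divides $n$.

For other $n$, use $P_{n+j}\ge P_nP_j$. We have $P_6>0$, since $K$ contains a square. If $A$ holds, Lemma 4 gives a chain $(x_0,y_0),\dots,(x_j,y_j)=(y_0,x_0)$ in $K$ with $j\ge1$. Cyclically consecutive terms of $x_0,y_1,x_1,\dots,y_j,x_j$ form pairs in the open set $K$, so $P_{2j+1}>0$. Every large admissible $n$ is a multiple of $4$ plus $0$ or $6$, or, if $A$ holds, plus $2j+1$ or $2j+7$. ∎

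### 2.4 On the continuum of exponents

Let $s\ge0$, and let $h\ge1$ be an integer. Divide $[0,1]$ into $h$ equal *groups*. Divide each group into intervals $X^+,X^-,Y^+,Y^-$ with lengths in the ratio $1:1:s:s$, omitting the last two if $s=0$. Parametrize each interval affinely by a *time* in $(0,1)$.

Define the $\{0,1\}$-valued graphon $W_{s,h}$ by the following adjacencies:

- Any two points of plus intervals are adjacent, whatever their groups.
- A point of $X^-$ is adjacent to the earlier points of $X^+$ in its group.
- A point of $Y^-$ is adjacent to the earlier points of $X^+\cup Y^+$ in its group.

The support consists of rectangles and triangles. The skeleton graph is connected and has a self-loop.

**Proposition 3.** *With $\alpha(s)$ as in (1), we have $P_n(W_{s,h})\asymp n^{-h\alpha(s)}$. The same estimate holds for the probability of a Hamilton cycle.*

List the $m$ nodes of a group by time. The intervals containing them form a word with i.i.d. letters. Among the first $j$ letters, let $X_j:=\#X^+-\#X^-$ and $Y_j:=\#Y^--\#Y^+$. Call the word *good* if
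$$X_j\ge Y_i\qquad\text{for all }0\le i\le j\le m. \tag{10}$$
Let $p_m$ be the probability of (10). It is nonincreasing in $m$.

**Lemma 10.** *We have $p_m\asymp m^{-\alpha(s)}$.*

*Proof.* For $s=0$ this is (6), so let $s>0$ and write $\alpha=\alpha(s)$. Let $X(t),Y(t)$ be independent simple symmetric random walks from $0$, with jump rates $1$ and $s$. Put
$$p(t):=\mathbf P\big(X(u)\ge Y(v)\text{ for all }0\le v\le u\le t\big).$$
This is the average of $p_m$ over a Poisson variable $m$ with mean $(1+s)t$. By monotonicity and Poisson tail bounds, it suffices to prove $p(t)\asymp t^{-\alpha}$ as $t\to\infty$.

Let $V_k$ be the time at which $Y$ first hits $k$. Let $U_k$ be the corresponding time for an independent copy of $X$. By symmetry, the increments of $(U_k)$ have density
$$f(u)=\tfrac12\,\mathbf P\big(X\ge0\text{ on }[0,u],\ X(u)=0\big).$$

Consider the event that $X\ge0$ on $[0,t]$ and $X(t)=k-1$. For $1\le j<k$, let $t_j$ be the time of the last jump from $j-1$ to $j$ before $t$. Put $t_0=0$ and $t_k=t$. On $[t_j,t_{j+1})$, the walk starts and ends at $j$ and does not go below $j$. Hence $(t_1,\dots,t_{k-1})$ has density $2\prod_{j=1}^kf(t_j-t_{j-1})$ on this event.

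Up to a null set, the event defining $p(t)$ then holds if and only if $V_j>t_j$ for all $1\le j\le k$. Therefore, for $\theta>0$,
$$\hat p(\theta):=\int_0^\infty e^{-\theta t}p(t)\,dt=2\sum_{k\ge1}\mathbf E\big[e^{-\theta U_k};\ V_j>U_j\text{ for all }1\le j\le k\big].$$

Sparre Andersen's identity [17, XII.7] states that, for any real random walk $(S_k)$ and $0<z<1$,
$$1+\sum_{k\ge1}z^k\,\mathbf P(S_1>0,\dots,S_k>0)=\exp\sum_{k\ge1}\frac{z^k}k\,\mathbf P(S_k>0).$$
Take $z:=\mathbf E\,e^{-\theta U_1}=1+\theta-\sqrt{\theta^2+2\theta}$. Apply the identity to $S_k=V_k-U_k$, with the density $f(u)$ replaced by $e^{-\theta u}f(u)/z$. We obtain
$$1+\tfrac12\hat p(\theta)=\exp\sum_{k\ge1}\frac1k\,\mathbf E\big[e^{-\theta U_k};\ V_k>U_k\big]. \tag{11}$$

Let $\xi,\xi'$ be independent standard Gaussians. By reflection, $\mathbf P(U_k\le t)=\mathbf P(X(t)\ge k)+\mathbf P(X(t)>k)$. Use the Berry–Esseen theorem for $t\ge k$ and Chebyshev's inequality for $t<k$. They show that the distribution functions of $U_k/k^2$ and $\xi^{-2}$ differ uniformly by $O(k^{-1/2})$. Since $sV_k$ has the law of $U_k$,
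$$\mathbf P(V_k>U_k)=\mathbf P(|\xi|>\sqrt s\,|\xi'|)+O(k^{-1/2})=2(1-\alpha)+O(k^{-1/2}).$$

Now let $\theta\to0$, so that $1-z\asymp\sqrt\theta$. In (11), the terms with $k>\theta^{-1/2}$ sum to at most $\sqrt\theta/(1-z)=O(1)$. Dropping the factor $e^{-\theta U_k}$ changes each other term by at most $(1-z^k)/k\le1-z$, for a total of $O(1)$. So the sum equals $(1-\alpha)\log(1/\theta)+O(1)$. As $\alpha<1$, we get $\hat p(\theta)\asymp\theta^{\alpha-1}$.

Since $p$ is nonincreasing, $tp(t)\le e\,\hat p(1/t)$, which gives $p(t)\le Ct^{-\alpha}$. For $0<\epsilon<1$ and large $t$, it follows that
$$c\,(t/\epsilon)^{1-\alpha}\le\hat p(\epsilon/t)\le Ct^{1-\alpha}+p(t)\,t/\epsilon.$$
A small fixed $\epsilon$ gives the lower bound. ∎

*Proof of Proposition 3.* In one group, take $i\le j$. Consider the $X^-$ nodes among the first $j$, together with the $Y^-$ nodes among the first $i$. Their neighbors are $X^+$ nodes among the first $j$ or $Y^+$ nodes among the first $i$. By Lemma 1, a cycle cover forces every word to be good.

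Conversely, take a nonempty set of minus nodes in a good word. Let $j$ be the position of its last node, and $i$ that of its last $Y^-$ node, with $i=0$ if there is none. The set is contained in the one just described, and all the plus nodes just described are its neighbors. By (10) and Hall's theorem, the minus nodes can be matched into the plus nodes.

Suppose now that each word consists of $X^+Y^+$ followed by a good word. (If $s=0$, use the prefix $X^+$.) Choose a matching as above in the good part. Let $a_1,\dots,a_k$ be the nodes matched into $X^+$, in order of time, and let $b_1,\dots,b_k$ be their partners. Let $b_0$ be the initial $X^+$ node. Both $b_{i-1}$ and $b_i$ are earlier than $a_i$, so $b_0a_1b_1\cdots a_kb_k$ is a path. The same construction works for $Y^+$.

These paths are disjoint, cover all minus nodes, and have their ends in the clique of plus nodes. So they extend to a Hamilton cycle.

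Given the group sizes $n_1,\dots,n_h\ge3$, the words are independent. Both conditional probabilities therefore lie between $c\prod_ip_{n_i}$ and $\prod_ip_{n_i}$. All $n_i$ exceed $n/(2h)$, except with exponentially small probability. Lemma 10 completes the proof. ∎

*Proof of Theorem 1.* Items 1–4 follow from Propositions 1 and 2. Given $\alpha\ge1/2$, let $h:=\lfloor2\alpha\rfloor$. Then $\alpha/h\in[1/2,1)$, so $\alpha=h\alpha(s)$ for some $s\ge0$. By Proposition 3, $W_{s,h}$ has the required rate. It satisfies $A$, so by items 1 and 2 it satisfies $B'$ but not $D$. ∎

## 3 Examples

### 3.1 One skeleton graph with many exponents

For $s>0$, the graphons $W_{s,1}$ share one skeleton graph on four nodes. Proposition 3 gives the following rates.

| Concentration vector | $s$ | Order of $P_n$ |
|---|---|---|
| $\frac18(3,3,1,1)$ | $1/3$ | $n^{-2/3}$ |
| $\frac14(1,1,1,1)$ | $1$ | $n^{-3/4}$ |
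| $\frac18(1,1,3,3)$ | $3$ | $n^{-5/6}$ |

The graphon $W_{0,1}$ is a rearrangement of the threshold graphon $\mathbf 1\{x+y>1\}$. Its rate $n^{-1/2}$ agrees with [9].

### 3.2 Small degrees do not decide the rate

Let $W$ be the indicator of $\{x/2<y<2x\}$. As for the threshold graphon, the degree vanishes linearly at $0$. Condition $A$ holds, and so does $B'$, because $I\subseteq N(I)$ for $I\subseteq(0,1)$.

If $a:=\sup I\le1/2$, then $N(I)$ also contains $(a,2a)$, so $I$ is not tight. If $a>1/2$, then $\lambda(N(I))\ge1/2$. Hence $D$ holds, and $P_n(W)\ge c$ for large $n$.

### 3.3 Curved boundaries allow intermediate rates

Let $W$ be the indicator of $\{|x-y|<xy\}$, a region bounded by arcs of hyperbolas. Two nodes are adjacent exactly when the reciprocals of their coordinates differ by less than $1$.

For $\epsilon\in(0,1)$, the interval $[\epsilon,1]$ splits into finitely many intervals that induce cliques. Placing all nodes there, with at least three in each interval, gives $P_n(W)\ge\frac12(1-\epsilon)^n$ for large $n$. So the decay is not exponential.

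On the other hand, take at least $c\sqrt n$ disjoint windows of length $3$ in $[\sqrt n,2\sqrt n]$, and let the number of nodes be Poisson with mean $n$. Independently and with probability at least $c$, each window contains exactly one reciprocal, located in its middle third. That node is isolated. Conditioning on having $n$ nodes costs a factor of at most $C\sqrt n$. So $P_n(W)\le e^{-c\sqrt n}$ for large $n$, and the decay is not polynomial either.

## 4 Conclusions

For polygonal graphons with connected skeleton graph, we have determined when $P_n(W)$ tends to zero along admissible $n$, and shown that the decay is then either exponential or bounded between two powers of $n$. The root-$n$ rate of step-graphons is the slowest possible, and the set of attainable polynomial exponents is exactly $[1/2,\infty)$. The new exponents come from tight sets that shrink to vertices of the support.

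Two questions remain open. We have not shown that $\log P_n(W)/\log n$ converges for every graphon in item 4 of Theorem 1. We have also not studied the limit of $P_n(W)$ in item 2, or the rate at which it is approached.
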